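# Horn descriptions of optimal worst-case size for relational data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter and Pearl showed that a Horn relation with $m$ tuples over $n$ variables has a description with at most $mn^2$ clauses, computable in $O(m^2n^2)$ time. Hébrard and Zanuttini reduced these bounds to $mn$ clauses and $O(mn(m+n))$ time. We construct a description with $O(mn)$ *literals*. It has $O(mn/(d+1))$ clauses, where $d\le n/2$ is the largest radius of a Hamming ball with at most $m$ points, and for every fixed $r\ge1$ it has $O(n^r+m^{1+1/r})$ literals. Matching lower bounds determine the worst-case numbers of clauses and of literals, up to constant factors, for all polynomially bounded $m$ and for all $m$ between $n^{\log n}$ and $2^{n/2}$. The construction takes $O(mn^2)$ time. It also identifies $k$-Horn relations within a polynomial time bound that does not depend on $k$.

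## 1. Introduction

Rules are often a more useful record of observations than a table, because they display the dependencies in the data and support inference. Horn rules are especially convenient, since inference from them takes time linear in their total length [6]. The value of converting a table into Horn rules therefore depends on how long the resulting theory has to be.

Dechter and Pearl [5] studied this conversion as an instance of structure identification. Using a method they credit to Angluin, they proved that a Horn relation with $m$ tuples and $n$ variables can be described by $mn^2$ clauses in $O(m^2n^2)$ time [5, Theorem 4.10]. The problem was taken up in [13], and over ordered domains in [8]. The best bounds known to us are those of Hébrard and Zanuttini [9]: at most $mn$ clauses, found in $O(mn(m+n))$ time. Such a formula has $O(mn^2)$ literals, or $O(mn\log m)$ once its clauses are shortened to prime implicates.

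We show that the number of negative literals never needs to exceed twice the number of zeros in the table. The whole theory is then no longer than the data, up to a constant factor. The number of clauses also falls below $mn$. When $m=2^{\Omega(n)}$, only $O(m)$ clauses are needed. In the case that motivates [5], where $m$ is polynomial in $n$, the worst-case number of clauses is

$$\Theta\big(n^r+m^{1+1/r}\big)\qquad\text{for } n^{r-1}\le m\le n^r .$$

For $m=n^\alpha$ this is smaller than $mn$ by a power of $n$ whenever $\alpha$ is not an integer. For instance, $n^{4/3}$ tuples can always be described by $O(n^2)$ clauses, where [9] gives $n^{7/3}$ and [5] gives $n^{10/3}$.

Our construction uses several known ideas. Choosing a least generator for each element and writing rules for the minimal remaining sets is the method of standard monomials [11], which also underlies the computation of semigroup presentations [7]. Linking bodies of equal closure to one another, or to a central body, is a technique of Horn minimization [2,4]. Those two papers compare a formula with its shortest equivalent, whereas we compare it with its table of models. The new ingredient is a procedure that pays for the literals of each link with zeros of the table and abandons the link as soon as it meets an earlier one.

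Our bounds are expressed in the number of models of the output theory. For arbitrary data, that number can be far larger than both the data and the shortest theory. Babin [1] has shown that tightest Horn approximations cannot be found in output-polynomial time unless P = NP.

Section 2 fixes notation. Section 3 proves the main result (Theorem 3.1) and derives its consequences for $k$-Horn theories and for approximation. Section 4 gives the matching lower bounds (Theorem 4.2). The appendix explains how to compute the table of closures used by the algorithm.

## 2. Preliminaries and basic definitions

### 2.1. Relations and formulas

The variables are $V=\{1,\dots,n\}$. We identify a tuple with the set of variables that it makes true, so a *relation* $\rho$ is a family of subsets of $V$. We assume that $\rho$ is nonempty. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. Logarithms are binary. Running times refer to a random access machine whose words can hold an index into the tables being processed.

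A *Horn clause* is written $P\to t$, with *body* $P\subseteq V$ and *head* $t\in(V\setminus P)\cup\{0\}$. It is *definite* if $t\neq0$. A set $X\subseteq V$ violates the clause if $P\subseteq X$ and $t\notin X$. The clause has $|P|$ negative literals, and one positive literal if it is definite. A *Horn formula* is a set of Horn clauses, and it is *$k$-Horn* if each clause has at most $k$ literals. A formula over $V$ *describes* $\rho$ if its models are exactly the members of $\rho$. Auxiliary variables are not allowed.

Let $\rho^*$ be the closure of $\rho$ under intersection. We use the following classical fact.

**Lemma 2.1** (see [5, Lemma 4.5]). *A relation $\rho$ has a Horn description if and only if $\rho=\rho^*$.*

Such a relation is called a *Horn relation*. It follows that the tightest Horn approximations of an arbitrary $\rho$ are the Horn descriptions of $\rho^*$.

**Definition 2.2** (*Closure and cells*). For $X\subseteq V$, let $\mathrm{cl}(X)$ be the least member of $\rho^*$ containing $X$, or the symbol $\top$ if no member contains $X$. The *closure table* lists

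$$\delta(A,x)=\mathrm{cl}(A+x)\qquad(A\in\rho^*,\ x\in V).$$

If $\rho$ is Horn, a *cell* is a pair $(A,x)$ with $A\in\rho$ and $x\in V\setminus A$, and its *value* is $\delta(A,x)$. We write $z$ for the number of cells. This is the number of zeros in the table of tuples.

### 2.2. Counting tools

Let $B(n,r)=\sum_{i\le r}\binom ni$. Let $d=d(n,m)$ be the largest integer $d\le n/2$ with $B(n,d)\le m$. Since $\binom n{i-1}\le\frac13\binom ni$ for $1\le i\le n/4$, we have

$$B(n,r)\le\tfrac32\binom nr\qquad\text{for } r\le n/4. \tag{1}$$

**Lemma 2.3** (Loomis and Whitney [10]). *Let $G$ be a finite set of $j$-tuples, $j\ge2$, and let $G_i$ be its image under deletion of the $i$th coordinate. Then $|G|^{j-1}\le\prod_{i=1}^j|G_i|$.*

## 3. Identifying short Horn theories

This section proves the following theorem.

**Theorem 3.1.** *Given a relation $\rho$ with $m$ tuples over $n$ variables, one can decide in $O(mn^2)$ time whether it has a Horn description. If it has, one can construct within the same time a Horn description $H$ such that:*

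1. *$H$ has at most $2z$ negative literals, and at most $4mn$ literals in all;*
2. *$H$ has at most $7mn/(d+1)$ clauses, where $d=d(n,m)$;*
3. *for every integer $r\ge1$, $H$ has $O(n^r+m^{1+1/r})$ literals, with a constant depending only on $r$.*

In Sections 3.1–3.4, $\rho$ is a Horn relation with $m$ tuples.

### 3.1. Standard sets and obstructions

Give each $X\subseteq V$ the *weight* $\sum_{i\in X}(2^n-2^{n-i})$. Every variable has positive weight, and distinct sets have distinct weights. Weight orders sets first by cardinality and then lexicographically, as increasing sequences.

**Definition 3.2** (*Standard sets*). For $C\in\rho$, let $s(C)$ be the lightest set whose closure is $C$. These $m$ sets are *standard*. An *obstruction* is a nonstandard set all of whose proper subsets are standard.

The empty set is standard. Every nonstandard set contains an obstruction.

**Lemma 3.3.** *Let $N\subseteq Y$ be nonstandard, with $\mathrm{cl}(N)\ne\top$. Then*

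$$Y'=(Y\setminus N)\cup s(\mathrm{cl}(N)) \tag{2}$$

*is lighter than $Y$ and has the same closure. Consequently, every subset of a standard set is standard, and every obstruction has at most $\log m+1$ elements.*

**Proof.** The set $s(\mathrm{cl}(N))$ is lighter than $N$ and is contained in exactly the same members of $\rho$. This proves the first assertion. No subset of a standard set has closure $\top$, so the first assertion shows that all its subsets are standard. A standard set $S$ therefore satisfies $2^{|S|}\le m$. Finally, deleting one element from an obstruction leaves a standard set. □

When $N$ is an obstruction, we call (2) a *reduction step*. Such steps decrease weight, so they never increase cardinality and cannot continue forever. If $\mathrm{cl}(Y)=C\in\rho$, repeated reduction of $Y$ ends at $s(C)$. If $\mathrm{cl}(Y)=\top$, it ends at a set containing an obstruction of closure $\top$.

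**Definition 3.4** (*Sources and targets*). Let $C\in\rho$ and $S=s(C)$. The *sources* of $C$ are $S$ and those obstructions of closure $C$ that do not contain $S$. The *target* $W(S)$ is the union of all obstructions of closure $C$. Every other source $P$ of $C$ has target $W(P)=S$.

If $P$ is a source of $C$ and $b\in P$, then $P-b$ is a standard set different from $S$. Hence

$$\mathrm{cl}(P-b)\subsetneq C. \tag{3}$$

### 3.2. The construction

Our aim is to make every source imply its target. Writing a clause $P\to t$ for each $t\in W(P)\setminus P$ could cost $|P|\,|W(P)|$ negative literals. The algorithm in Fig. 1 writes these clauses one at a time and marks $|P|$ cells for each of them. When it meets a cell that is already marked, a single clause leads to an earlier source, and the remaining clauses become unnecessary.

---

**Algorithm Short-Horn**

*Input:* A Horn relation $\rho$ and its closure table.

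*Output:* A Horn formula $H$.

Output $N\to0$ for each obstruction $N$ of closure $\top$. Start with all cells unmarked. For each $C\in\rho$, call Link$(P)$ on the sources $P$ of $C$ in order of increasing weight.

**Procedure Link$(P)$**

1. For each $b\in P$, set $A_b=\mathrm{cl}(P-b)$ and $e_b=(A_b,b)$. Set $K=P\cup\bigcup_{b\in P}A_b$.
2. If $W(P)\subseteq K$, return.
3. If some $e_b$ carries a mark, choose one such mark $y$, output $P\to y$ unless $y\in P$, and return.
4. For each $b\in P$, mark $e_b$ with $b$. Let $t$ be the least element of $W(P)\setminus K$, and output $P\to t$.
5. For each $b\in P$:
   - if $\delta(A_b,t)=C$, set $e_b=(A_b,t)$;
   - otherwise replace $A_b$ by $\delta(A_b,t)$, and then set $e_b=(A_b,b)$.
6. Add $t$ and the elements of all the sets $A_b$ to $K$. Go to step 2.

*Fig. 1. Algorithm Short-Horn.*

---

**Example 3.5.** Let $n=4$, and let $\rho$ consist of $\emptyset$, the four singletons, and $V$. The sources of $V$ are the six pairs, with $s(V)=\{1,2\}$. The algorithm produces

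$$12\to3,\quad 12\to4,\quad 13\to2,\quad 14\to2,\quad 23\to1,\quad 24\to1,\quad 34\to1.$$

After writing $34\to1$, the last call finds the mark $1$ on the cell $(\{4\},1)$, left there by Link$(\{1,4\})$. It returns without writing $34\to2$.

**Lemma 3.6.** *Let $P$ be a source of $C$.*

1. *Whenever Link$(P)$ reaches step 2, each $b\in P$ satisfies $P-b\subseteq A_b\subsetneq C$, and $e_b$ is a cell $(A_b,x)$ of value $C$ with $A_b+x\subseteq K$.*
2. *The cells assigned to the $e_b$ during the call are all distinct.*
3. *If step 3 finds the mark $y$ on $e_b$, then $A_b+y$ contains a source $P'$ of $C$ that is lighter than $P$, and $y\in P'$.*

**Proof.** (1) The inclusions $P-b\subseteq A_b\subsetneq C$ hold initially by (3). Since $t\in W(P)\subseteq C$, we have $\delta(A_b,t)\subseteq C$, and step 5 changes $A_b$ only when this inclusion is proper. So the inclusions persist. They imply that $b\notin A_b$ and $\delta(A_b,b)=C$. When step 5 chooses $(A_b,t)$ instead, this pair is a cell because $t$ was chosen outside $K\supseteq A_b$, and its value is $C$ by the test just made. Steps 1 and 6 give the containment in $K$.

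(2) Cells belonging to different $b$ are distinct because $P\setminus A_b=\{b\}$ at all times. A cell $(A,x)$ chosen in step 5 has $t\in A+x$. For every cell $(A',x')$ from an earlier pass, $A'+x'$ was contained in $K$ when $t\notin K$ was selected. Hence the new cell differs from all of those.

(3) By part (2), the mark was placed by an earlier call Link$(P')$. The cell has value $C$, so by part (1) $P'$ is a source of the same $C$. It is therefore lighter than $P$. That call marked the cell with $y\in P'$, so the first component of the cell contains $P'-y$. This component is $A_b$. □

### 3.3. Correctness

Every definite clause $P\to t$ of $H$ has $t\in\mathrm{cl}(P)$, and the body of every other clause has closure $\top$. Thus all members of $\rho$ satisfy $H$. It remains to exclude other models.

Say that a set $X$ *respects* $C\in\rho$ if $C\subseteq X$ whenever some subset of $X$ has closure $C$.

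**Lemma 3.7.** *Let $Y\subseteq X$ have closure $C\in\rho$. Suppose that $X$ respects every member of $\rho$ properly contained in $C$, and satisfies every definite clause of $H$ whose body has at most $|Y|$ elements. Then $C\subseteq X$.*

**Proof.** Let $S=s(C)$. Consider any source $P\subseteq X$ of $C$ with $|P|\le|Y|$. Throughout Link$(P)$ we have $K\subseteq X$. Indeed, each chosen $t$ lies in $X$ by the clause $P\to t$. Each $A_b$ is properly contained in $C$ and is the closure of a set already known to lie in $X$.

If the call returns at step 2, then $W(P)\subseteq X$. If it returns at step 3, then $y\in X$, and Lemma 3.6 gives a lighter source of $C$ inside $X$. The second case cannot occur for $P=S$. Induction on the weight of $P$ now shows that

$$\text{if $X$ contains a source of $C$ of size at most $|Y|$, then } S\cup W(S)\subseteq X. \tag{4}$$

Next reduce $Y$. A step whose obstruction has closure properly contained in $C$ keeps the set inside $X$. We therefore reach either $S\subseteq X$, or an obstruction $N\subseteq X$ of closure $C$ with $|N|\le|Y|$. Such an $N$ contains $S$ or is itself a source. In every case (4) applies, and $S\cup W(S)\subseteq X$.

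Finally, reduce the set $C$ to $S$ and follow the steps backwards. Suppose that a step takes $Z$ to $Z'=(Z\setminus N)\cup s(\mathrm{cl}(N))$, and that $Z'\subseteq X$. If $\mathrm{cl}(N)\subsetneq C$, then $N\subseteq X$ because $X$ respects $\mathrm{cl}(N)$. If $\mathrm{cl}(N)=C$, then $N\subseteq W(S)\subseteq X$. In both cases $Z\subseteq X$. Starting from $S\subseteq X$, we obtain $C\subseteq X$. □

Let $H_k$ consist of the clauses of $H$ with at most $k$ literals.

**Theorem 3.8.** *If $\rho$ has a $k$-Horn description, then $H_k$ describes $\rho$. In particular, $H$ describes $\rho$.*

**Proof.** Let $\psi$ be a $k$-Horn description of $\rho$, and let $X$ satisfy $H_k$. We first show, by induction on $|C|$, that $X$ respects every $C\in\rho$.

Suppose that a subset of $X$ has closure $C$ but $C\not\subseteq X$. Then $X\cap C$ has closure $C$ and differs from $C$, so it violates some clause $Q\to t$ of $\psi$. Since $\mathrm{cl}(Q)\subseteq C$ satisfies this clause, we have $t\in\mathrm{cl}(Q)\subseteq C$. Hence $t\notin X$, the clause is definite, and $|Q|\le k-1$. But $\mathrm{cl}(Q)\subseteq X$: this follows from the induction hypothesis if $\mathrm{cl}(Q)\subsetneq C$, and from Lemma 3.7 with $Y=Q$ if $\mathrm{cl}(Q)=C$. This contradicts $t\notin X$.

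Now suppose that $X$ violates a clause $Q\to t$ of $\psi$. If $\mathrm{cl}(Q)\neq\top$, then $t\in\mathrm{cl}(Q)\subseteq X$, which is impossible. So $\mathrm{cl}(Q)=\top$. Because $X$ respects all members of $\rho$, the reduction of $Q$ stays inside $X$. It yields an obstruction $N\subseteq X$ of closure $\top$ with $|N|\le|Q|\le k$. Then $X$ violates the clause $N\to0$ of $H_k$, a contradiction. Thus $X$ satisfies $\psi$, and $X\in\rho$.

For the last assertion, take $k=n$ and use Lemma 2.1. □

### 3.4. The size of the description

**Lemma 3.9.** *The formula $H$ satisfies the three size bounds of Theorem 3.1.*

**Proof.** (1) A clause output in step 4 has $|P|$ negative literals, and that step marks $|P|$ distinct cells that were unmarked. These clauses therefore have at most $z$ negative literals in total.

The remaining clauses number at most one for each source and one for each obstruction of closure $\top$. If $P$ is such a set and $b\in P$, then $P-b$ is standard and $b\notin\mathrm{cl}(P-b)$. Assign to $(P,b)$ the cell $(A,b)$ with $A=\mathrm{cl}(P-b)$. This assignment is injective, since $P=s(A)+b$. So the remaining clauses also have at most $z$ negative literals.

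It follows that at most $2z$ clauses have a nonempty body. A clause with an empty body has its head in $\mathrm{cl}(\emptyset)$, and $|\mathrm{cl}(\emptyset)|\le mn-z$. The total number of literals is at most $2z+2z+(mn-z)\le4mn$.

(2) Let $j=\lfloor d/2\rfloor$. By part (1), at most $2mn/(j+1)\le4mn/(d+1)$ clauses have a body with more than $j$ elements. Each body occurs in at most $n$ clauses, so there are at most $nB(n,j)$ other clauses. Since $d\le n/2$, inequality (1) gives

$$m\ge B(n,d)\ge(d-j+1)\binom nj\ge\frac{d+2}{3}\,B(n,j).$$

Hence the other clauses number at most $3mn/(d+2)$, and the total is at most $7mn/(d+1)$.

(3) Link$(P)$ outputs a clause only while $W(P)\setminus K$ is nonempty. After each output it either returns or shrinks this set. It therefore outputs at most $|W(P)|$ clauses.

Fix $C\in\rho$ and $S=s(C)$. Every obstruction $N$ of closure $C$ has $|N|\ge|S|$. If $N$ is a source, its call outputs at most $|N|(|N|+1)$ literals. The call for $S$ outputs at most $\sum_N|N|(|N|+1)$ literals, summed over the obstructions of closure $C$. Including the obstructions of closure $\top$, we find that $H$ has at most

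$$2\sum_{j\ge1}j(j+1)\,o_j \tag{5}$$

literals, where $o_j$ is the number of obstructions of size $j$.

Clearly $o_j\le n^j$. For $j\ge2$, write the obstructions of size $j$ as increasing sequences. Deleting any one coordinate leaves one of the $m$ standard sets, so Lemma 2.3 gives $o_j\le m^{j/(j-1)}$.

The terms of (5) with $j\le r$ contribute $O(n^r)$, and the term $j=r+1$ contributes $O(m^{1+1/r})$. By Lemma 3.3, $o_j=0$ for $j>\log m+1$. The remaining terms thus contribute

$$O\big((\log m+2)^3\,m^{1+1/(r+1)}\big),$$

which is $O(m^{1+1/r})$ for fixed $r$. □

The proof remains valid when $m$ is only an upper bound on $|\rho|$. We use this in Section 4.

### 3.5. Recognition, description, and approximation

The following auxiliary lemma is proved in the appendix.

**Lemma 3.10.** *For any relation $\rho$, the closure table can be computed in $O(|\rho^*|n^2)$ time, and the equality $\rho=\rho^*$ can be tested in $O(|\rho|n^2)$ time.*

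**Proof of Theorem 3.1.** Lemmas 2.1 and 3.10 settle recognition and supply the closure table. By Theorem 3.8 and Lemma 3.9, it remains to bound the running time of Short-Horn.

Represent members of $\rho$ by their indices. We have $x\in A$ exactly when $\delta(A,x)=A$. The closure of a set $X$ is obtained by $|X|$ lookups, starting from the smallest member $\mathrm{cl}(\emptyset)$.

Call $S+x$ a *candidate* if $S$ is standard and $x$ exceeds every element of $S$. There are at most $mn$ candidates, and they include all obstructions and all nonempty standard sets. Starting from $\emptyset$, generate the candidates breadth first, extending the standard sets in order of discovery by increasing $x$. This lists them by increasing weight. A candidate is standard exactly when its closure is neither $\top$ nor the closure of a set listed before it, counting $\emptyset$. Record the answer for $S+x$ at position $(\mathrm{cl}(S),x)$ of an array.

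For each standard $S$, compute $\mathrm{cl}(S-b)$ for all $b\in S$, in $O(n^2)$ time. A nonstandard candidate $S+x$ is an obstruction exactly when all the candidates $(S-b)+x$ are standard. This takes $O(n)$ lookups in the array. Thus the obstructions, the sources in order of weight, and the targets are found in $O(mn^2)$ time.

In Link$(P)$, the initialization and each pass through the loop take $O(n(|P|+1))$ time. The proof of Lemma 3.9(1) shows that the sizes of all sources sum to at most $z$, and only one source is empty. Every pass of a call except the last outputs a new clause with $|P|+1$ literals, and $H$ has at most $4mn$ literals. All calls together take $O(mn^2)$ time. □

**Corollary 3.11.** *Given $\rho$ and an integer $k$, one can decide whether $\rho$ has a $k$-Horn description in $O(m^2n^2)$ time, independently of $k$. If it has, one that satisfies all three size bounds of Theorem 3.1 is found within the same time.*

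**Proof.** Reject if $\rho$ is not Horn. Otherwise, by Theorem 3.8, it suffices to test whether $H_k$ entails every clause of $H$. There are $O(mn)$ clauses. Each test is a Horn satisfiability problem of length $O(mn)$, which is solvable in linear time [6]. □

The $k$-Horn algorithm of [5, Corollary 4.17] takes $O(mn^{k+1})$ time, which is polynomial only for bounded $k$. That algorithm also returns a tightest $k$-Horn approximation when the answer is negative, and ours does not.

Applying Short-Horn to $\rho^*$, with the table from Lemma 3.10, gives the following.

**Corollary 3.12.** *A tightest Horn approximation of an arbitrary relation $\rho$ can be found in $O(|\rho^*|n^2)$ time. It satisfies the size bounds of Theorem 3.1 for the relation $\rho^*$.*

## 4. Worst-case size of Horn theories

We now show that the bounds of Section 3 have the right order. For $q\le n$, let $\beta(q,r)$ be the relation over $V$ consisting of the subsets of $\{1,\dots,q\}$ with at most $r$ elements. It is a Horn relation with $B(q,r)\le(q+1)^r$ tuples. The next lemma is the standard argument for threshold functions.

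**Lemma 4.1.** *Every CNF description of $\beta(q,r)$, Horn or not, contains at least $\binom q{r+1}$ clauses that have $r+1$ negative literals each.*

**Proof.** Each $(r+1)$-subset $N$ of $\{1,\dots,q\}$ violates some clause, and the negated variables of that clause all lie in $N$. If some $b\in N$ were not among them, then $N-b$ would violate the clause too, although it is a model. So the negated variables are exactly $N$, and different sets $N$ give different clauses. □

Let $h(n,m)$ be the least number such that every Horn relation with $n$ variables and at most $m$ tuples has a Horn description with at most that many clauses. Define $\ell(n,m)$ in the same way for literals.

**Theorem 4.2.** *The following hold for all sufficiently large $n$.*

1. *If $r\ge1$ is a fixed integer and $n^{r-1}\le m\le n^r$, then both $h(n,m)$ and $\ell(n,m)$ are $\Theta(n^r+m^{1+1/r})$.*
2. *If $n^{\log n}\le m\le2^{n/2}$, or if $m=B(n,j)$ for some $j\le n/4$, then*
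$$h(n,m)=\Theta\!\left(\frac{mn}{d(n,m)+1}\right)\qquad\text{and}\qquad\ell(n,m)=\Theta(mn),$$
*with absolute constants.*

**Proof.** The upper bounds follow from Theorem 3.1 and the remark after Lemma 3.9.

(1) The relation $\beta(n-1,r-1)$ has at most $n^{r-1}\le m$ tuples and needs $\binom{n-1}r=\Omega(n^r)$ clauses. Now let $q=\lfloor m^{1/r}\rfloor-1$, so that $q<n$. The relation $\beta(q,r)$ has at most $m$ tuples and needs $\binom q{r+1}$ clauses. If $q\ge r+1$, this is $\Omega(m^{1+1/r})$. Otherwise $m$ is bounded in terms of $r$, and the first example suffices. The same lower bounds hold for literals.

(2) For $r\le q/4$, inequality (1) gives

$$(r+1)\binom q{r+1}=(q-r)\binom qr\ge\frac q2\,B(q,r). \tag{6}$$

If $m=B(n,j)$, then $d=j$, and Lemma 4.1 and (6) with $q=n$ and $r=j$ give both lower bounds.

Suppose that $n^{\log n}\le m\le2^{n/2}$, and put $r=d+1$. Since $B(n,i)\le n^i$ for $i\ge2$, we have $r>\log n$. Since $\binom n{\lfloor n/8\rfloor}>2^{n/2}$ for large $n$, we have $r\le n/8$. In particular, $B(n,r-1)\le m<B(n,r)$. By (1),

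$$B(\lfloor n/2\rfloor,r)\le\frac32\,2^{-r}\binom nr\le\frac32\,2^{-r}\,\frac nr\binom n{r-1}\le m.$$

Let $q$ be the largest integer with $B(q,r)\le m$. Then $\lfloor n/2\rfloor\le q<n$, so $r\le q/4$. Moreover, $m<B(q+1,r)\le2B(q,r)$. By Lemma 4.1 and (6), the relation $\beta(q,r)$ needs at least $mq/4$ literals and at least $mq/(4(d+2))$ clauses. □

For $r=o(n)$, the relation $\beta(n,r)$ needs $(n-r)\binom nr=(1-o(1))z$ negative literals. Hence the constant $2$ in Theorem 3.1(1) cannot be replaced by any constant below $1$.

## 5. Conclusions

Every Horn relation has a Horn description whose length is linear in the size of its table. A single construction attains the worst-case optimal order of clauses and of literals for all relations of polynomial size, and for all sizes from $n^{\log n}$ to $2^{n/2}$. Its clauses of length at most $k$ describe the relation whenever any $k$-Horn formula does.

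Several questions remain. Outside the ranges of Theorem 4.2, notably for most superpolynomial $m$ below $n^{\log n}$, our upper bounds hold but we have not shown that they are tight. The best constant in the bound on negative literals lies between $1$ and $2$. Finally, both input and output now have size $O(mn)$, and we do not know whether the description can be computed in $O(mn)$ time.

## Appendix A. Proof of Lemma 3.10

We insert the variables one at a time, as is usual in incremental lattice construction (see [12]). At each stage we count tuples with the lattice zeta transform of Björklund et al. [3], whose short proof is included.

Let $V_i=\{1,\dots,i\}$ and $L_i=\{A\cap V_i: A\in\rho^*\}$. Then $L_0=\{\emptyset\}$, $L_n=\rho^*$, and $|L_i|\le|L_{i+1}|\le2|L_i|$. For $X\subseteq V_i$, let $\mathrm{cl}_i(X)=\mathrm{cl}(X)\cap V_i$, or $\top$ if $\mathrm{cl}(X)=\top$. When it is not $\top$, this is the least member of $L_i$ containing $X$, and it is contained in the same tuples of $\rho$ as $X$.

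At stage $i$ we store, by indices:

- the table $\delta_i(A,y)=\mathrm{cl}_i(A+y)$ for $A\in L_i$ and $y\in V_i$;
- the prefix $A\cap V_j\in L_j$ for each $A\in L_i$ and $j\le i$;
- the prefix $R\cap V_i$ for each $R\in\rho$.

**Lemma A.1.** *Given these data and a function $f$ on $L_i$, all the sums $\sum_{A'\supseteq A}f(A')$, for $A\in L_i$, can be computed with $O(n|L_i|)$ operations.*

**Proof.** Let $F_j(A)$ be the sum of $f(A')$ over those $A'\supseteq A$ in $L_i$ that agree with $A$ on $V_j$. Then $F_i=f$, and $F_0$ is the required function.

If $j\in A$, then $F_{j-1}(A)=F_j(A)$. Otherwise let $D=\delta_i(A,j)$. The additional terms of $F_{j-1}(A)$ come from the sets $A'$ that contain $D$ and agree with $A$ on $V_{j-1}$. There are none if $D=\top$ or if $D$ disagrees with $A$ on $V_{j-1}$. In the remaining case they are exactly the terms of $F_j(D)$, so

$$F_{j-1}(A)=F_j(A)+F_j(D).$$

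The stored prefixes distinguish these cases in constant time. □

To pass to stage $i+1$, put $x=i+1$. For $A\in L_i$, let $a(A)$ be the number of tuples of $\rho$ containing $A$, and let $c(A)$ be the number containing $A+x$. Set $c(\top)=0$. Both functions are computed by Lemma A.1, after counting the relevant tuples according to their prefixes.

Define $u(A)=\mathrm{cl}_{i+1}(A)$ and $v(A)=\mathrm{cl}_{i+1}(A+x)$, with $u(\top)=v(\top)=\top$. We have $u(A)=A+x$ if $a(A)=c(A)$, and $u(A)=A$ otherwise.

If $c(A)=0$, then $v(A)=\top$. If $c(A)>0$, a variable $y\in V_i\setminus A$ belongs to $v(A)$ exactly when $c(\delta_i(A,y))=c(A)$. If such a $y$ exists, then $v(A)=v(\delta_i(A,y))$. If none exists, then $v(A)=A+x$. Processing $L_i$ by decreasing cardinality therefore computes $v$ in $O(n|L_i|)$ time.

The members of $L_{i+1}$ are the values of $u$ and $v$ other than $\top$. Each is named by a member of $L_i$ and one bit, so duplicates are removed with an array. For $E\in L_{i+1}$ and $A=E\cap V_i$, the new table is

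$$\delta_{i+1}(E,y)=\begin{cases}v(A)&\text{if } y=x,\\ v(\delta_i(A,y))&\text{if } y\in V_i\text{ and } x\in E,\\ u(\delta_i(A,y))&\text{if } y\in V_i\text{ and } x\notin E.\end{cases}$$

The shorter prefixes of $E$ are copied from $A$, and the prefix of each input tuple is extended in constant time.

The stage takes $O(|\rho|+n|L_i|)$ time, so all $n$ stages take $O(|\rho^*|n^2)$ time. To test whether $\rho=\rho^*$, stop with a negative answer as soon as some $|L_i|$ exceeds $|\rho|$. If this never happens, then $|\rho^*|\le|\rho|$ and equality holds. Every stage that is executed starts with $|L_i|\le|\rho|$, so the test takes $O(|\rho|n^2)$ time. □
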